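\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\journal{}
\newtheorem{remark}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hypo}{Hypothesis}[section]
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\oW}{\overline{W}}
\newcommand{\uW}{\underline{W}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{{\bf A short proof of dynamic programming and of the viscosity characterization for recursive stochastic differential games with monotone generators}\tnoteref{note}}
\author{Claude}
\date{Autonomous unpublished manuscript}
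\tnotetext[note]{January 2027. 2020 {\it Mathematics Subject Classification.} Primary: 49N70; Secondary: 49L20, 49L25, 60H10.\\
\hspace*{1.8em}{\it Key words and phrases.} Comparison principle; dynamic programming; Isaacs equation; monotone generator; recursive game.}

\begin{abstract}
We consider a two-player zero-sum stochastic differential game (SDG) with compact control domains and continuous dynamics that are Lipschitz in the state. The cost solves a backward stochastic differential equation (BSDE) with Lipschitz terminal function, whose generator is continuous, monotone in $y$ and Lipschitz in $(x,z)$. We give a short proof of the theorem of Wang and Xing: the value function is deterministic, satisfies the dynamic programming principle (DPP), and is the unique viscosity solution of the Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation in the Barles-Buckdahn-Pardoux growth class. The smallest deterministic upper bound of the random value yields a subsolution, and its largest deterministic lower bound yields a supersolution, so that all three assertions follow from comparison. We use no Girsanov transformation, no approximation of the generator and no earlier theorem on games. The proof also removes two assumptions: polynomial growth in $y$ and, for the HJBI equation, independence of $z$.
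\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Evans and Souganidis \cite{ES} characterized the values of zero-sum differential games as viscosity solutions of Isaacs equations, and Fleming and Souganidis \cite{FS} did the same for SDGs. Buckdahn and Li \cite{BL} then treated costs given by BSDEs with Lipschitz generators. Their controls may depend on the whole past of the Brownian motion. This makes controls easy to concatenate, but the value is at first only a random variable.

The Lipschitz framework for BSDEs, which goes back to Pardoux and Peng \cite{PP}, excludes important recursive utilities in the sense of Duffie and Epstein \cite{DE}. For suitable parameters the Epstein-Zin aggregator is monotone in the utility but not Lipschitz, see Kraft et al.\ \cite{KSS}. BSDEs with monotone generators are solved in \cite{Pardoux,BDHPS}. The corresponding control problems are studied in \cite{PZ,ZDP} and, with jumps, in \cite{WZ}. For games, Wang and Xing \cite{WX} established the DPP when the generator is monotone and of polynomial growth in $y$. When it is also independent of $z$, they showed that the value is the unique viscosity solution of the HJBI equation.

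Their proof has two layers. The first is the theory of \cite{BL}: invariance under Cameron-Martin shifts shows that the value is deterministic, the DPP and continuity in time come next, and a chain of auxiliary BSDEs gives the viscosity property for Lipschitz generators. The second layer truncates and mollifies the generator, proves convergence of the generators, costs, values and Hamiltonians, and applies the stability of viscosity solutions twice. Uniqueness then requires a separate comparison theorem. For control problems, Xiao et al.\ \cite{XFT} shortened the passage from the DPP to the equation by a representation theorem for generators, and observed that this also permits dependence on $z$. They take the DPP and the deterministic nature of the value as known.

In this paper we prove the theorem of \cite{WX} without either layer. We assume compact control domains, continuous coefficients that are Lipschitz in $(x,z)$, and monotonicity in $y$. No growth condition in $y$ is imposed, and the generator may depend on $z$, a case left open in \cite{WX} for the HJBI equation. The result is Theorem \ref{main}.

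The main observation is that the comparison theorem, which is needed for uniqueness in any case, also shows that the value is deterministic. Let $\uW(t,x)\le W(t,x)\le\oW(t,x)$ be the best constant bounds of the random value $W(t,x)$. Concatenation gives one half of the DPP for each bound (Lemma \ref{half}). Each half gives one viscosity inequality (Lemma \ref{visc}). Comparison (Lemma \ref{comp}) then forces $\oW\le\uW$. A single one-sided estimate (Lemma \ref{basic}) supplies all the BSDE estimates used. Apart from textbook facts, we quote only the solvability of monotone BSDEs and the Crandall-Ishii theorem of sums.

Several ingredients come from earlier work. The backward semigroup is due to Peng \cite{Peng}, the concatenation in Lemma \ref{half} follows \cite{BL}, and the weight in Lemma \ref{comp} is that of Barles et al.\ \cite{BBP}. Two-sided DPP inequalities, semicontinuous envelopes and localization at exit times belong to the weak DPP of Bouchard and Touzi \cite{BT}. Bayraktar and Yao \cite{BY} developed it for recursive games, after proving by Girsanov transformation that the value is deterministic. Enclosing a value between two semisolutions, with the DPP as a by-product, is the scheme of the stochastic Perron method \cite{BS,Sirbu}. What we add is the choice of $\oW$ and $\uW$ as the enclosing functions. To our knowledge, comparison has not previously been used in this way to remove the randomness of the value.

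Section \ref{sec2} describes the game and proves the BSDE estimate. Section \ref{sec3} contains the three lemmas and the main theorem, and Section \ref{sec4} gives an explicit example. The verification theorem and the Lipschitz regularity in time of \cite{WX} are separate results, which we do not revisit.

\section{Preliminaries}\label{sec2}

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\F,P)$, for instance the coordinate process on Wiener space, and let $\{\F_r\}$ be its augmented filtration. Relations between random variables hold almost surely. We use the following notation.\vspace{1ex}

\noindent$\bullet$\; $E_t:=E[\,\cdot\,|\F_t]$, and $L^2(\F_t)$ is the space of square integrable $\F_t$-measurable variables.\vspace{1ex}

\noindent$\bullet$\; $\mathcal S^2$ consists of the continuous adapted processes with $E\sup_r|Y_r|^2<\infty$, and $\mathcal H^2$ of the progressive processes with $E\int|Z_r|^2dr<\infty$.\vspace{1ex}

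\noindent$\bullet$\; $\mathbb U,\mathbb V$ are compact metric spaces. The sets $\mathcal U_{t,s},\mathcal V_{t,s}$ of controls consist of the progressive processes on $[t,s]$ with values in $\mathbb U,\mathbb V$. The sign $\equiv$ means equality $dr\otimes dP$-a.e.\vspace{1ex}

\noindent$\bullet$\; $\langle x\rangle:=(1+|x|^2)^{1/2}$ and $\ell(x):=1+\log\langle x\rangle$.\vspace{1ex}

\noindent$\bullet$\; $C$ is a common Lipschitz constant of the data. The constants $K$ and $K_R$ may change from line to line, but do not depend on the controls or on the initial and terminal times.\vspace{1ex}

For $\xi\in L^2(\F_t)$ and controls $u,v$, the state $X=X^{t,\xi;u,v}$ solves
\begin{equation}\label{sde}
dX_r=b(r,X_r,u_r,v_r)\,dr+\sigma(r,X_r,u_r,v_r)\,dB_r,\qquad X_t=\xi .
\end{equation}

\begin{hypo}\label{H1}
{\rm The maps $b$ and $\sigma$, from $[0,T]\times\R^n\times\mathbb U\times\mathbb V$ to $\R^n$ and $\R^{n\times d}$, are continuous, and Lipschitz in $x$ uniformly in the other variables.}
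\end{hypo}

Equation \eqref{sde} then has a unique solution, and the usual estimates hold for $m\in\{2,8\}$:
\begin{equation}\label{mom}
\begin{gathered}
E_t\sup_{t\le r\le s}|X_r-\xi|^m\le K(1+|\xi|^m)(s-t)^{m/2},\\
E_t\sup_{t\le r\le s}|X^{t,\xi;u,v}_r-X^{t,\xi';u,v}_r|^2\le K|\xi-\xi'|^2 .
\end{gathered}
\end{equation}
For $\eta\in L^2(\F_s)$, consider the BSDE
\begin{equation}\label{bsde}
Y_r=\eta+\int_r^sg(\varsigma,X_\varsigma,Y_\varsigma,Z_\varsigma,u_\varsigma,v_\varsigma)\,d\varsigma-\int_r^sZ_\varsigma\,dB_\varsigma,\qquad t\le r\le s .
\end{equation}

\begin{hypo}\label{H2}
{\rm (i) The generator $g:[0,T]\times\R^n\times\R\times\R^d\times\mathbb U\times\mathbb V\to\R$ is continuous, and Lipschitz in $(x,z)$ uniformly in the other variables.

(ii) The terminal function $h:\R^n\to\R$ is Lipschitz.

(iii) For some $\theta\in\R$, the map $y\mapsto g(t,x,y,z,u,v)-\theta y$ is always nonincreasing.}
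\end{hypo}

The hypotheses of \cite{WX} imply Hypotheses \ref{H1} and \ref{H2}, which are in force from now on.

\begin{remark}\label{theta}
{\rm Replace $g$ by $e^{\theta t}g(t,x,e^{-\theta t}y,e^{-\theta t}z,u,v)-\theta y$ and $h$ by $e^{\theta T}h$. This multiplies BSDE solutions, value functions and viscosity solutions by $e^{\theta t}$, and leaves the assertions of Theorem \ref{main} unchanged. In all proofs we therefore take $\theta=0$, so that $g$ is nonincreasing in $y$.}
\end{remark}

We use the following case of \cite[Theorem 4.2]{BDHPS}. Let a progressive generator $f(r,y,z)$ be uniformly Lipschitz in $z$, and continuous and nonincreasing in $y$. Assume that $E\int\sup_{|y|\le R}|f(r,y,0)|^2dr<\infty$ for every $R$. Then the BSDE with any square integrable terminal value has a unique solution in $\mathcal S^2\times\mathcal H^2$.

This applies to \eqref{bsde}, because $|g(r,X_r,y,0,u_r,v_r)|\le K_R+C|X_r|$ for $|y|\le R$. Define the backward semigroup and the cost by
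\[
G^{t,\xi;u,v}_{t,s}[\eta]:=Y_t,\qquad J(t,\xi;u,v):=G^{t,\xi;u,v}_{t,T}[h(X_T)].
\]
Uniqueness for \eqref{sde} and \eqref{bsde} gives
\begin{equation}\label{flow}
J(t,\xi;u,v)=G^{t,\xi;u,v}_{t,s}\big[J(s,X_s;u,v)\big].
\end{equation}
The next lemma is a one-sided form of the standard a priori estimate, cf.\ \cite{Pardoux}.

\begin{lemma}\label{basic}
Let $(Y,Z)$ solve \eqref{bsde}, and let $\tau$ be a stopping time with values in $[t,s]$. Let $(Y',Z')\in\mathcal S^2\times\mathcal H^2$ satisfy $dY'_r=-f_r\,dr+Z'_r\,dB_r$ on $[t,\tau]$, and put $e_r:=g(r,X_r,Y'_r,Z'_r,u_r,v_r)-f_r$. Then, for either choice of sign,
\[
\big((Y_t-Y'_t)^\pm\big)^2\le K\,E_t\Big[\big((Y_\tau-Y'_\tau)^\pm\big)^2+\int_t^\tau(e_r^\pm)^2dr\Big].
\]
\end{lemma}

\begin{proof}
Put $\Delta=Y-Y'$ and $\lambda=C^2+1$. On $\{\Delta_r>0\}$, monotonicity gives
\begin{align*}
2\Delta_r\big(g(r,X_r,Y_r,Z_r,u_r,v_r)-f_r\big)&\le2\Delta_r\big(C|Z_r-Z'_r|+e_r^+\big)\\
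&\le\lambda\Delta_r^2+|Z_r-Z'_r|^2+(e_r^+)^2 .
\end{align*}
By the It\^o-Tanaka formula, the drift of $e^{\lambda r}(\Delta_r^+)^2$ is therefore at least $-e^{\lambda r}(e_r^+)^2$. Its stochastic integral is a martingale, since $(\Delta,Z-Z')\in\mathcal S^2\times\mathcal H^2$. Integrate from $t$ to $\tau$ and apply $E_t$. The other sign is treated in the same way.
\end{proof}

\begin{prop}\label{est}
{\rm(a)} If $\eta\le\eta'+\varepsilon$ for a constant $\varepsilon\ge0$, then $G^{t,\xi;u,v}_{t,s}[\eta]\le G^{t,\xi;u,v}_{t,s}[\eta']+K\varepsilon$.

{\rm(b)} $|J(t,\xi;u,v)-J(t,\xi';u,v)|\le K|\xi-\xi'|$. If $(\xi,u,v)$ and $(\xi',u',v')$ coincide on an event $\Lambda\in\F_t$, then so do their costs.

{\rm(c)} Let $\eta=\Phi(X_s)$ with $\Phi$ Lipschitz. Then $|Y_r|\le K(1+|X_r|)$ for all $r\in[t,s]$. If $\xi=x$ with $|x|\le R$, then $|Y_t-\Phi(x)|\le K_R\sqrt{s-t}$. These constants depend on $\Phi$ only through bounds for $|\Phi(0)|$ and its Lipschitz constant.
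\end{prop}

\begin{proof}
Apply Lemma \ref{basic}, with $\tau$ the terminal time, and \eqref{mom}. In (a) and (b), let $(Y',Z')$ be the second solution. Then $e=0$ in (a), and $|e|\le C|X-X'|$ in the first part of (b). In the second part, $X=X'$ on $\Lambda$ by pathwise uniqueness, so $e$ and the terminal difference vanish on $\Lambda$. For the first bound in (c), take $(Y',Z')=(0,0)$ from each initial time $r$ and use continuity of the paths. For the second, take $(Y',Z')=(\Phi(x),0)$.
\end{proof}

\begin{definition}
A map $\beta:\mathcal U_{t,s}\to\mathcal V_{t,s}$ is a nonanticipative strategy, written $\beta\in\mathcal B_{t,s}$, if $u\equiv u'$ on $[t,S]$ implies $\beta(u)\equiv\beta(u')$ on $[t,S]$, for every stopping time $S$ with values in $[t,s]$. The set $\mathcal A_{t,s}$ of strategies $\alpha:\mathcal V_{t,s}\to\mathcal U_{t,s}$ is defined symmetrically.
\end{definition}

Strategies are local: if $u\equiv u'$ on $[t,s]\times\Lambda$ with $\Lambda\in\F_t$, then $\beta(u)\equiv\beta(u')$ there. To see this, take $S=s1_\Lambda+t1_{\Lambda^c}$.

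The lower and upper value functions are
\[
W(t,x):=\essinf_{\beta\in\mathcal B_{t,T}}\esssup_{u\in\mathcal U_{t,T}}J(t,x;u,\beta(u)),\qquad
U(t,x):=\esssup_{\alpha\in\mathcal A_{t,T}}\essinf_{v\in\mathcal V_{t,T}}J(t,x;\alpha(v),v),
\]
with $W(T,\cdot)=U(T,\cdot)=h$. At this stage they are $\F_t$-measurable random variables. We work with $W$ and return to $U$ at the end.

\section{DPP and viscosity solution of the HJBI equation}\label{sec3}

Subsection \ref{sub1} proves the two halves of the DPP. Subsection \ref{sub2} turns them into viscosity inequalities, proves comparison and concludes.

\subsection{The two halves of the DPP}\label{sub1}

Define the deterministic functions
\[
\oW(t,x):=\inf\{c\in\R:W(t,x)\le c\text{ a.s.}\},\qquad \uW(t,x):=\sup\{c\in\R:W(t,x)\ge c\text{ a.s.}\}.
\]
The bounds of Proposition \ref{est} are uniform in the controls, so they pass to $W$ and then to $\oW$ and $\uW$. Thus, for $w\in\{\oW,\uW\}$ and $|x|\le R$,
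\begin{equation}\label{reg}
\begin{gathered}
|w(t,x)|\le K(1+|x|),\qquad|w(t,x)-w(t,x')|\le K|x-x'|,\\
|w(t,x)-h(x)|\le K_R\sqrt{T-t}.
\end{gathered}
\end{equation}
For Lipschitz $\Phi$ and $t<s$, write
\[
\mathcal T_{t,s}[\Phi](x):=\essinf_{\beta\in\mathcal B_{t,s}}\esssup_{u\in\mathcal U_{t,s}}G^{t,x;u,\beta(u)}_{t,s}\big[\Phi(X_s^{t,x;u,\beta(u)})\big].
\]

\begin{lemma}\label{half}
For $0\le t<s\le T$ and $x\in\R^n$,
\[
\mathcal T_{t,s}[\uW(s,\cdot)](x)\le W(t,x)\le\mathcal T_{t,s}[\oW(s,\cdot)](x).
\]
\end{lemma}

\begin{proof}
For $s=T$ this is the definition of $W$. Let $s<T$ and $\varepsilon>0$, and split controls at time $s$ as $u=u^1\oplus u^2$. Recall that an essential supremum or infimum is attained along a countable subfamily. For a family of $\F_s$-measurable variables, it is therefore attained up to $\varepsilon$ by one member on each set of a countable $\F_s$-partition of $\Omega$.

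{\bf Step 1. The lower bound.} Fix $\beta\in\mathcal B_{t,T}$. The restriction $\beta^1(u^1)$ of $\beta(u^1\oplus u^2)$ to $[t,s]$ does not depend on $u^2$, and $\beta^1\in\mathcal B_{t,s}$. Fix also $u^1$ and put $\xi=X_s^{t,x;u^1,\beta^1(u^1)}$. The restriction $\beta^2(u^2)$ of $\beta(u^1\oplus u^2)$ to $[s,T]$ defines $\beta^2\in\mathcal B_{s,T}$. By Proposition \ref{est}(b), for all $y\in\mathbb Q^n$,
\[
\esssup_{u^2}J(s,\xi;u^2,\beta^2(u^2))\ge W(s,y)-K|\xi-y|\ge\uW(s,y)-K|\xi-y| .
\]
Letting $y\to\xi(\omega)$ outside a null set shows that the left side is at least $\uW(s,\xi)$. Choose an $\F_s$-partition $(\Lambda_i)$ and controls $u^2_i$ that are $\varepsilon$-optimal on $\Lambda_i$, and set $u^2=u^2_i$ on $\Lambda_i$. Since strategies and costs are local,
\[
J(s,\xi;u^2,\beta^2(u^2))\ge\uW(s,\xi)-\varepsilon .
\]
For $u=u^1\oplus u^2$, identity \eqref{flow} and Proposition \ref{est}(a) give
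\[
J(t,x;u,\beta(u))\ge G_{t,s}^{t,x;u^1,\beta^1(u^1)}[\uW(s,\xi)]-K\varepsilon .
\]
As $u^1$ and $\varepsilon$ are arbitrary, $\esssup_uJ(t,x;u,\beta(u))\ge\mathcal T_{t,s}[\uW(s,\cdot)](x)$ for every $\beta$.

{\bf Step 2. The upper bound.} Partition $\R^n$ into countably many nonempty Borel sets $O_j$ of diameter at most $\varepsilon$, and pick $y_j\in O_j$. For each $j$ we have $W(s,y_j)\le\oW(s,y_j)$. Gluing $\varepsilon$-optimal strategies along an $\F_s$-partition therefore gives $\beta_j\in\mathcal B_{s,T}$ with
\[
J(s,y_j;u^2,\beta_j(u^2))\le\oW(s,y_j)+\varepsilon\qquad\text{for every }u^2\in\mathcal U_{s,T}.
\]
Given $\beta^1\in\mathcal B_{t,s}$, put $\xi=X_s^{t,x;u^1,\beta^1(u^1)}$ and define
\[
\beta(u^1\oplus u^2):=\beta^1(u^1)\oplus\beta_j(u^2)\qquad\text{on }\{\xi\in O_j\}.
\]
This map is nonanticipative. Indeed, suppose two controls agree on $[t,S]$. Their images under $\beta^1$ agree on $[t,S\wedge s]$, so they produce the same $\xi$ on $\{S>s\}$. Their images under each $\beta_j$ agree on $[s,S\vee s]$.

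By Proposition \ref{est}(b) and \eqref{reg}, $J(s,\xi;u,\beta(u))\le\oW(s,\xi)+K\varepsilon$ for every $u$. Hence \eqref{flow} and Proposition \ref{est}(a) give
\[
J(t,x;u,\beta(u))\le G_{t,s}^{t,x;u^1,\beta^1(u^1)}[\oW(s,\xi)]+K\varepsilon .
\]
Take the essential supremum over $u$ and then the essential infimum over $\beta^1$, and let $\varepsilon\to0$.
\end{proof}

\subsection{Viscosity inequalities and comparison}\label{sub2}

For $p\in\R^n$ and a symmetric $n\times n$ matrix $A$, set
\[
\mathcal H(t,x,y,p,A,u,v):=\tfrac12\Tr(\sigma\sigma^TA)+p\cdot b+g(t,x,y,p^T\sigma,u,v),
\]
where $b$ and $\sigma$ are evaluated at $(t,x,u,v)$. The Hamiltonians $H^-:=\sup_u\inf_v\mathcal H$ and $H^+:=\inf_v\sup_u\mathcal H$ are continuous. The lower HJBI equation is
\begin{equation}\label{hjbi}
\begin{cases}
\partial_tw+H^-(t,x,w,Dw,D^2w)=0,&(t,x)\in[0,T)\times\R^n,\\
w(T,x)=h(x),&x\in\R^n.
\end{cases}
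\end{equation}

\begin{definition}
An upper semicontinuous function $w$ on $[0,T]\times\R^n$ is a viscosity subsolution of \eqref{hjbi} if $w(T,\cdot)\le h$ and
\[
\partial_t\phi+H^-(t,x,\phi,D\phi,D^2\phi)\ge0\quad\text{at }(t,x)
\]
whenever $\phi\in C^{1,2}$, $t<T$, and $w-\phi$ has a local maximum equal to $0$ at $(t,x)$. Supersolutions are lower semicontinuous and satisfy the reverse inequalities, with minima in place of maxima. A viscosity solution is both.
\end{definition}

Since $H^-$ is continuous, the test functions of class $C^3_b$ used in \cite{WX} give the same notion, and the inequalities hold on the closed parabolic semijets $\overline{\mathcal P}^{2,\pm}w$ at times in $(0,T)$; see \cite{CIL,FSo}.

Let $W^*$ be the upper semicontinuous envelope of $\oW$, and $W_*$ the lower semicontinuous envelope of $\uW$.

\begin{lemma}\label{visc}
$W^*$ is a viscosity subsolution and $W_*$ is a viscosity supersolution of \eqref{hjbi}.
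\end{lemma}

\begin{proof}
Both functions equal $h$ at time $T$, by \eqref{reg}. For a test function $\phi$, define the continuous function
\[
F(r,x,c,u,v):=\partial_t\phi(r,x)+\mathcal H\big(r,x,\phi(r,x)+c,D\phi(r,x),D^2\phi(r,x),u,v\big).
\]

{\bf Step 1. Subsolution.} Let $W^*-\phi$ have a local maximum $0$ at $(t_0,x_0)$, with $t_0<T$. Suppose that $\sup_u\inf_vF(t_0,x_0,0,u,v)<-\gamma$ for some $\gamma\in(0,1)$. For each $u$, some $v$ gives $F<-\gamma$ on a neighbourhood of $(t_0,x_0,0,u)$. By compactness of $\mathbb U$, there are $\rho>0$ and a Borel map $\psi:\mathbb U\to\mathbb V$ with finitely many values such that, for all $u\in\mathbb U$,
\begin{equation}\label{near}
F(r,x,c,u,\psi(u))\le-\gamma,\quad\oW(r,x)\le\phi(r,x)\qquad\text{if }|r-t_0|,\,|x-x_0|,\,|c|\le2\rho .
\end{equation}
Let $0<\delta<\min(\rho,T-t_0)$ and $s=t_0+\delta$, and take $(t,x)$ with $|t-t_0|<\delta$ and $|x-x_0|<\rho$. The rule $\beta(u)_r=\psi(u_r)$ defines a strategy in $\mathcal B_{t,s}$. For $u\in\mathcal U_{t,s}$, let $X=X^{t,x;u,\beta(u)}$ and let $Y$ solve \eqref{bsde} with $\eta=\oW(s,X_s)$. We apply Lemma \ref{basic} with
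\[
\tau=s\wedge\inf\{r\ge t:|X_r-x|\ge\rho\},\qquad Y'_r=\phi(r,X_r)-\gamma(s-r),
\]
the process $Y'$ being stopped at $\tau$. By It\^o's formula and \eqref{near},
\[
e_r=F\big(r,X_r,-\gamma(s-r),u_r,\psi(u_r)\big)+\gamma\le0\qquad\text{on }[t,\tau].
\]
On $\{\tau=s\}$ we have $Y_\tau\le Y'_\tau$, again by \eqref{near}. On $\{\tau<s\}$ we have $|Y_\tau-Y'_\tau|\le K$, by Proposition \ref{est}(c). Moreover $P(\tau<s\,|\F_t)\le K(s-t)^4$, by \eqref{mom} with $m=8$. Lemma \ref{basic} thus gives
\[
Y_t\le\phi(t,x)-\gamma(s-t)+K(s-t)^2,
\]
where $K$ does not depend on $\delta,t,x,u$.

By Lemma \ref{half}, the right side bounds $W(t,x)$. Being a constant, it also bounds $\oW(t,x)$. Taking the upper limit as $(t,x)\to(t_0,x_0)$ yields $0\le-\gamma\delta+K\delta^2$, which is false for small $\delta$.

{\bf Step 2. Supersolution.} Let $W_*-\phi$ have a local minimum $0$ at $(t_0,x_0)$, with $t_0<T$. Suppose that $\sup_u\inf_vF(t_0,x_0,0,u,v)>\gamma$ for some $\gamma\in(0,1)$. By compactness of $\mathbb V$, there are $\bar u\in\mathbb U$ and $\rho>0$ such that $F(r,x,c,\bar u,v)\ge\gamma$ for all $v$, and $\uW\ge\phi$, on the region in \eqref{near}.

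Choose $\delta,s,t,x$ as before. Against any $\beta\in\mathcal B_{t,s}$, play the constant control $\bar u$. Take $\eta=\uW(s,X_s)$, the same exit time $\tau$, and $Y'_r=\phi(r,X_r)+\gamma(s-r)$. Now $e_r\ge0$ on $[t,\tau]$, and $Y_\tau\ge Y'_\tau$ on $\{\tau=s\}$. Lemma \ref{basic} for negative parts gives
\[
Y_t\ge\phi(t,x)+\gamma(s-t)-K(s-t)^2,
\]
uniformly in $\beta$. By Lemma \ref{half}, $\uW(t,x)$ obeys the same bound. The lower limit at $(t_0,x_0)$ yields $0\ge\gamma\delta-K\delta^2$, again false for small $\delta$.
\end{proof}

As in \cite{BBP,BL,WX}, uniqueness is considered in the class
\[
\Gamma:=\Big\{w\in C([0,T]\times\R^n):\lim_{|x|\to\infty}\sup_t|w(t,x)|e^{-\Upsilon(\log\langle x\rangle)^2}=0\text{ for some }\Upsilon>0\Big\}.
\]
Every $w\in\Gamma$ satisfies $|w|\le Me^{\Upsilon\ell^2}$ for some $M,\Upsilon>0$.

We recall the parabolic theorem of sums \cite[Theorem 8.3]{CIL}, for two functions and with time reversed. Let $f_1$ and $-f_2$ be upper semicontinuous on $(t_0,t_1)\times\R^n$, and let $f_1(t,x)-f_2(t,x')-\frac\alpha2|x-x'|^2$ attain its maximum at $(t,x,x')$. Assume that the time components of the superjets of $f_1$ are bounded below, and those of the subjets of $f_2$ are bounded above, when the base point stays near the maximizer and the function value and other components stay bounded. Then, with $p=\alpha(x-x')$, there are $(q,p,A)\in\overline{\mathcal P}^{2,+}f_1(t,x)$ and $(q,p,A')\in\overline{\mathcal P}^{2,-}f_2(t,x')$ such that
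\begin{equation}\label{sums}
A\zeta\cdot\zeta-A'\zeta'\cdot\zeta'\le3\alpha|\zeta-\zeta'|^2\qquad\text{for all }\zeta,\zeta'\in\R^n .
\end{equation}

\begin{lemma}\label{comp}
Let $w_1$ be a viscosity subsolution and $w_2$ a viscosity supersolution of \eqref{hjbi}, with $|w_1|,|w_2|\le Me^{\Upsilon\ell^2}$ for some $M,\Upsilon>0$. Then $w_1\le w_2$ on $(0,T]\times\R^n$.
\end{lemma}

\begin{proof}
The Hamiltonian $H^-$ is nonincreasing in $y$. By linear growth of $b,\sigma$ and Lipschitz continuity of $g$ in $z$, there is $K_0>0$ such that
\begin{equation}\label{lipH}
|H^-(t,x,y,p,A)-H^-(t,x,y,p',A')|\le K_0\big(\langle x\rangle|p-p'|+\langle x\rangle^2\|A-A'\|\big),
\end{equation}
where $\|\cdot\|$ is the operator norm. Put $a=\Upsilon+1$ and $\lambda=28K_0a^2$. Assuming $w_1(t_1,\cdot)\le w_2(t_1,\cdot)$ for some $t_1\in(0,T]$, we prove that $w_1\le w_2$ on $(t_0,t_1]\times\R^n$, where $t_0=(t_1-a/\lambda)^+$. Starting at $t_1=T$ and moving back in steps of $a/(2\lambda)$ then proves the lemma.

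{\bf Step 1. Penalization.} On $(t_0,t_1]\times\R^n$, let $\nu=\exp\{[a+\lambda(t_1-t)]\ell^2\}$. The bracket lies in $[a,2a]$, and $|D\ell|\le\langle x\rangle^{-1}$, $\|D^2\ell\|\le\langle x\rangle^{-2}$, $\ell\ge1$. Hence
\begin{equation}\label{weight}
K_0\big(\langle x\rangle|D\nu|+\langle x\rangle^2\|D^2\nu\|\big)\le K_0(12a+16a^2)\ell^2\nu\le\lambda\ell^2\nu=-\partial_t\nu .
\end{equation}
For $\varepsilon>0$, set
\[
f_1=w_1-\varepsilon\Big(\nu+\frac1{t-t_0}\Big),\qquad f_2=w_2+\varepsilon\Big(\nu+\frac1{t-t_0}\Big).
\]
The functions $f_1$ and $-f_2$ are bounded above, and tend to $-\infty$ uniformly as $|x|\to\infty$ or $t\downarrow t_0$. We have $f_1\le w_1$, $f_2\ge w_2$ and $(t-t_0)^{-2}\ge T^{-2}$. Monotonicity in $y$, \eqref{lipH} and \eqref{weight} therefore give, for $t_0<t<t_1$,
\begin{equation}\label{strict}
\begin{aligned}
q+H^-(t,x,f_1(t,x),p,A)&\ge\varepsilon T^{-2}&&\text{for }(q,p,A)\in\overline{\mathcal P}^{2,+}f_1(t,x),\\
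q+H^-(t,x,f_2(t,x),p,A)&\le-\varepsilon T^{-2}&&\text{for }(q,p,A)\in\overline{\mathcal P}^{2,-}f_2(t,x).
\end{aligned}
\end{equation}

{\bf Step 2. Doubling the variables.} Suppose that $\mu:=\sup(f_1-f_2)>0$. For $\alpha>0$, the function $f_1(t,x)-f_2(t,x')-\frac\alpha2|x-x'|^2$ attains a maximum $\mu_\alpha\ge\mu$ at a point $(t,x,x')$. These points stay in a fixed compact subset of $(t_0,t_1]\times\R^{2n}$. Since $\mu_\alpha$ is nonincreasing in $\alpha$ and bounded below,
\[
\tfrac\alpha4|x-x'|^2\le\mu_{\alpha/2}-\mu_\alpha\to0\qquad\text{as }\alpha\to\infty .
\]
Since $f_1<f_2$ at time $t_1$, semicontinuity gives $t<t_1$ for large $\alpha$.

The boundedness assumption in the theorem of sums follows from \eqref{strict}, so we obtain jets satisfying \eqref{sums}. Put $y=f_1(t,x)$ and note that $y>f_2(t,x')$. Subtracting the inequalities \eqref{strict} and using monotonicity in $y$, we get
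\[
2\varepsilon T^{-2}\le H^-(t,x,y,p,A)-H^-(t,x',y,p,A')\le K\big(\alpha|x-x'|^2+|x-x'|\big).
\]
For the last inequality, apply \eqref{sums} to the columns of $\sigma(t,x,u,v)$ and $\sigma(t,x',u,v)$, and use $p=\alpha(x-x')$ together with the Lipschitz bounds in $(x,z)$. The right side tends to $0$, a contradiction. Thus $f_1\le f_2$, and we let $\varepsilon\to0$.
\end{proof}

The three lemmas now give the main result.

\begin{theorem}\label{main}
Under Hypotheses \ref{H1} and \ref{H2}, the following hold.

{\rm(i)} $W$ is deterministic. It has linear growth and is Lipschitz in $x$, uniformly in $t$, and $|W(t,x)-W(s,x)|\le K_R|t-s|^{1/2}$ for $|x|\le R$.

{\rm(ii)} For $0\le t<s\le T$ and $x\in\R^n$,
\[
W(t,x)=\essinf_{\beta\in\mathcal B_{t,s}}\esssup_{u\in\mathcal U_{t,s}}G^{t,x;u,\beta(u)}_{t,s}\big[W(s,X_s^{t,x;u,\beta(u)})\big].
\]

{\rm(iii)} $W$ is the unique viscosity solution of \eqref{hjbi} in $\Gamma$.

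The symmetric statements hold for $U$, with $H^+$ in place of $H^-$. Moreover $W\le U$, with equality if $H^-=H^+$.
\end{theorem}

\begin{proof}
By \eqref{reg}, $W^*$ and $W_*$ have linear growth. Lemmas \ref{visc} and \ref{comp} give $W^*\le W_*$ for $t>0$, and so
\[
W_*\le\uW\le W\le\oW\le W^*\le W_*\qquad\text{for }t>0 .
\]
At $t=0$ we have $\uW=W=\oW$ because $\F_0$ is trivial. Thus $W$ is deterministic, and Lemma \ref{half} becomes (ii).

The bounds in $x$ are contained in \eqref{reg}. The bound in time follows from (ii) and Proposition \ref{est}(c) with $\Phi=W(s,\cdot)$. This proves (i).

In particular $W\in\Gamma$, and $W=W^*=W_*$ on all of $[0,T]\times\R^n$. By Lemma \ref{visc}, $W$ is a viscosity solution. Any other solution in $\Gamma$ agrees with $W$ for $t>0$ by Lemma \ref{comp}, and at $t=0$ by continuity. This proves (iii).

Finally, $-U$ is the lower value of the game with the players exchanged and with data $-h$ and $-g(t,x,-y,-z,u,v)$, which satisfy the same hypotheses. This gives the statements for $U$. Since $H^-\le H^+$, the function $U$ is a supersolution of \eqref{hjbi}, so $W\le U$ by Lemma \ref{comp} and continuity. If $H^-=H^+$, uniqueness gives $W=U$.
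\end{proof}

\section{Example}\label{sec4}

The generator below depends on $z$ and is not of polynomial growth in $y$.

\textbf{Example 4.1.} Let $n=d=1$, $\mathbb U=[0,1]$, $\mathbb V=[-1,1]$, $b=0$, $\sigma=u$, $g=-e^y+vz$ and $h(x)=-|x|$. Hypotheses \ref{H1} and \ref{H2} hold with $\theta=0$, and \eqref{hjbi} reads
\[
\partial_tw-e^w+\sup_{0\le u\le1}\big\{\tfrac12u^2D^2w-u|Dw|\big\}=0,\qquad w(T,x)=-|x| .
\]
The function $w(t,x)=-\log(e^{|x|}+T-t)$ belongs to $\Gamma$, has the required terminal value, and satisfies $\partial_tw=e^w$. For $x\ne0$ it is smooth with $D^2w\le0$, so the supremum vanishes and the equation holds.

At $x=0$ it has a concave corner, so no test function touches it from below. A test function touching it from above has $\partial_t\phi\ge e^w$, and the choice $u=0$ gives the subsolution inequality. Theorem \ref{main} therefore shows that $W(t,x)=-\log(e^{|x|}+T-t)$.

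\section{Conclusion}

For games with compact control domains and continuous coefficients, Lipschitz in $(x,z)$ and monotone in $y$, the value need not be shown to be deterministic before dynamic programming begins. Its two deterministic bounds satisfy opposite halves of the DPP, and comparison identifies them. The argument uses the Brownian motion only through the SDE and BSDE theory of Section \ref{sec2} and It\^o's formula. It would be interesting to adapt it to games with jumps or reflection.

\end{document}
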